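# Access point backoff for selfish WiFi stations: when is the price of anarchy bounded?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selfish WiFi stations are known to avoid a channel collapse when each maximizes the minimum of its uplink throughput and a multiple of its downlink throughput. We ask whether this survives when the minimum is smoothed and, if not, how the Access Point (AP) should back off. We study $n$ saturated stations that choose constant access probabilities, and pure equilibria with non-null utility. Utilities are homogeneous, with an uplink elasticity that decreases from 1 to 0. Examples are the CES approximations of the minimum, with any exponent $r>0$. Under a standard AP, identical CES stations drive the throughput to $\exp(-\Theta(n^{1/(1+r)}))$. Among nondecreasing backoff sequences, the price of anarchy stays bounded as $n$ grows if and only if the generating function of the windows has radius of convergence below one, and is finite with infinite derivative at that radius. For windows of order $2^j/j^\gamma$, this means $1<\gamma\le2$. For identical stations with known utility, a tuned rule makes the price of anarchy tend to 1. For identical CES stations, the best welfare that an AP with $M\ge2$ states and busy/idle feedback can guarantee is of order $\min\{1,M/n\}^{1/r}$. Finally, for many identical stations, an up/down counter with many more than $n$ states attains the classical saturation capacity without knowing the utility.**

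## I. Introduction

The Distributed Coordination Function (DCF) of WiFi relies on stations using the prescribed contention windows. A station that shortens them gains throughput, and if stations care only about their own transmissions the channel collapses [1]. Tinnirello, Giarré and Neglia [2] observed that infrastructure networks contain a remedy. Stations also download, and an aggressive station obstructs the AP that serves it. They give station $i$ the utility $\min\{u_i,kd\}$, where $u_i$ and $d$ are its uplink and downlink throughput, and prove that there is a unique non-null Nash equilibrium (NE). It is fair, and for moderate $k$ it is Pareto optimal, even under an unmodified AP.

Under that utility, uplink throughput beyond $kd$ is worth exactly nothing. Consider instead the constant elasticity of substitution (CES) utility [3]

$$U(u,d)=\big(u^{-r}+(kd)^{-r}\big)^{-1/r},\qquad r>0, \tag{1}$$

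which tends to $\min\{u,kd\}$ as $r\to\infty$. A user who uploads one file and downloads another has $r=\infty$ if the longer transfer time matters, and $r=1$ if the sum of the two times matters. With finite $r$, a station can gain one percent of uplink while raising the collision probability of the AP by only $O(1/n)$. Whether it does so depends on how sharply the AP retreats. The backoff sequence of the AP thus becomes an incentive mechanism, and we ask which sequences work.

Earlier incentive schemes rely on explicit punishment. In [2], the AP drops the acknowledgments of stations that exceed a threshold, or tunes its access probability to an estimate of $n$. Park and van der Schaar let a manager jam the channel after a deviation from a target profile [4], possibly detected by counting idle slots [5]. The idea that a very steep response to the *aggregate* load can discipline many users comes from packet dropping in queues. See Dutta, Goel and Heidemann [6], and Gai, Liu and Krishnamachari [7]. A hard threshold is known to produce a continuum of equilibria, as in Nash's demand game [8]. General backoff sequences have been analyzed for obedient stations in [9]. To our knowledge, it has not been asked which backoff sequences provide incentives, or how much memory this requires.

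In this paper the AP never jams, never drops a frame and never identifies a transmitter. For stations drawn from a finite set of smooth utilities, defined in section II-B, we classify all nondecreasing backoff sequences by their efficiency as $n\to\infty$. The standard rule fails, and so does unlimited doubling. A suitable polynomial correction to doubling succeeds. For identical stations we then obtain an asymptotically optimal rule, the exact order of the memory–welfare tradeoff under (1), and a counter-based scheme that does not depend on the utility.

Section II characterizes the equilibria and classifies the backoff rules. Section III gives the optimal rule and the memory bound. Section IV analyzes the counter, and section V concludes.

## II. Contention with smooth utilities: a game theoretic analysis

We use the saturated slotted model of [2], [10], with $n\ge2$ stations. Idle slots last $\sigma$, busy slots last $T$, and $a=\sigma/T\in(0,1]$. The letters $c,C$ denote positive constants independent of $n$, and $\asymp$ denotes equality up to such factors.

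### A. Station strategies and AP rules

Station $i$ transmits in each slot independently, with a probability $\tau_i\in[0,1]$ of its choice. Put

$$p=1-\prod_j(1-\tau_j),\quad p_i=1-\prod_{j\ne i}(1-\tau_j),\quad x_i=\frac{\tau_i}{1-\tau_i},\quad L=-\log(1-p).$$

Then $\prod_i(1+x_i)=e^L$ and

$$p\le\sum_i\tau_i\le L\le\sum_ix_i\le e^L-1. \tag{2}$$

An outcome is *homogeneous* if all the $\tau_i$ are equal.

A *backoff rule* for the AP consists of a retry limit $R\le\infty$ and numbers $1<b_0\le b_1\le\cdots$. Here $b_j$ is the mean number of slots spent on an attempt after $j$ consecutive collisions, so a window $W(j)$ gives $b_j=(W(j)+1)/2$. Each attempt collides with probability $p$, independently of the past. By the renewal-reward theorem, the AP transmits in a fraction $\tau_{AP}=1/(1+w(p))$ of the slots, where

$$w(p)=\frac{\sum_{j\le R}(b_j-1)p^j}{\sum_{j\le R}p^j}. \tag{3}$$

The function $w$ is positive and nondecreasing. If $R<\infty$, set $\rho=1$. If $R=\infty$, let $\rho\le1$ be the radius of convergence of

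$$B(p)=\sum_{j\ge0}b_jp^j .$$

In that case

$$w(p)=(1-p)B(p)-1=(b_0-1)+\sum_{j\ge1}(b_j-b_{j-1})p^j .$$

Hence the rules with $R=\infty$ correspond exactly to the power series $w$ with nonnegative coefficients and $w(0)>0$. For $p>\rho$ we have $w=\infty$, and the AP has zero throughput. We assume $\rho>0$, since otherwise all utilities vanish.

### B. Station utility

The AP shares its throughput $D$ equally, so $d=D/n$. Let $g=p+a(1-p)\in[a,1]$. In units of one payload per time $T$, the throughput formulas of [2] become

$$D=\frac{1-p}{1+wg},\qquad u_i=x_iwD,\qquad t_i:=\frac{u_i}{d}=nx_iw. \tag{4}$$

Throughputs are fractions of channel time, so $D+\sum_iu_i\le1$.

We call a utility *smooth* if it vanishes when $ud=0$ and otherwise has the form $U(u,d)=d\,\varphi(u/d)$, with the following properties. The function $\varphi$ is positive and continuously differentiable, and the uplink elasticity

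$$\alpha(t)=t\varphi'(t)/\varphi(t)$$

decreases strictly from $\alpha(0^+)=1$ to $\alpha(\infty)=0$. The utility (1) is smooth, with $\alpha(t)=1/(1+(t/k)^r)$ and $\varphi(\infty)=k$.

*Remark 2.1:* For a smooth utility, $\varphi$ increases from 0 and $\varphi(t)/t$ decreases to 0. So $\varphi'=\alpha\varphi/t$ decreases, and $U$ is continuous, increasing, concave and homogeneous of degree one. Moreover $U\le\varphi(1)(u+d)$, and for every $\varepsilon>0$ there is $C_\varepsilon$ with $U\le\varepsilon u+C_\varepsilon d$.

Station $i$ has payoff $J_i=U_i(u_i,d)$, where $U_i$ belongs to a fixed finite set of smooth utilities. All estimates are uniform in the assignment of these utilities to the stations.

### C. Nash equilibria

Two stations that always transmit create a NE with null utilities, whatever the AP does. As in [2], we study the pure *non-null* NE, in which some station has positive utility.

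Define

$$E=(1-p)\frac{w'}{w},\qquad A=\frac{1+w}{1+wg},\qquad \psi=\frac{wg}{1+wg},\qquad \eta=\tau E .$$

The derivatives of $p$, $\log w$ and $g$ with respect to $\log x_i$ are $(1-p)\tau_i$, $\tau_iE$ and $(1-g)\tau_i$. Taking $\tau=\tau_i$, (4) therefore gives

$$\frac{\partial\log J_i}{\partial\log x_i}=\alpha_i(t_i)(1+\eta)-\tau_iA-\psi\eta . \tag{5}$$

For a backoff rule $E\ge0$, so this derivative has the sign of $\alpha_i(t_i)-\Gamma(\tau_i,p)$, where

$$\Gamma(\tau,p)=\frac{\tau A+\eta\psi}{1+\eta}.$$

*Remark 2.2:* For fixed $p<\rho$, $\Gamma$ is increasing in $\tau$. It is a weighted average of $\tau A$ and $\psi$. We have $1\le A\le1/g$ and $\psi_0\le\psi<1$, where $\psi_0=aw(0)/(1+w(0))$. Hence

$$\min\{\tau,\psi_0\}\le\Gamma,\qquad \frac{\psi_0\,\eta}{1+\eta}\le\Gamma\le\tau\Big(\frac1a+E\Big). \tag{6}$$

The next result shows that first-order conditions identify global best responses.

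*Proposition 2.1:* Fix a backoff rule and $p_0>0$. There are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$ and $p_i\ge p_0$, then on the range where $p<\rho$, the function $\tau_i\mapsto\alpha_i(t_i)-\Gamma(\tau_i,p)$ is strictly decreasing for $\tau_i\le\delta$, and at most $-\delta/2$ for $\tau_i\ge\delta$. For $R=\infty$, $\delta$ and $n_0$ depend on the rule only through a lower bound on $w(0)$.

*Proof:* Write $\tau=\tau_i$, so that $p=p_i+(1-p_i)\tau$. Take $\delta\le\min\{p_0/2,\psi_0\}$. For $\tau\ge\delta$ we have $\Gamma\ge\delta$ by (6), while $\alpha_i(t_i)\le\alpha_i(n\delta w(0))\le\delta/2$ for large $n$.

On $(0,\delta]$ the ratio $t_i$ is strictly increasing, so it suffices to show that $\Gamma$ is nondecreasing. Both $w$ and $g$ are nondecreasing in $\tau$, hence so is $\psi$. The quantity $\tau A=\tau(1+w)/(1+wg)$ is nondecreasing in $w$, because $g\le1$. For fixed $w$ it is increasing in $\tau$, because $g$ is affine in $\tau$ with positive intercept. Also $\tau A\le\psi$, because $\tau\le\psi_0$. Thus $\Gamma$ averages two nondecreasing functions, with weight $\eta/(1+\eta)$ on the larger one. It remains to show that $\eta$ is nondecreasing.

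If $R=\infty$, write

$$\eta=\frac{\tau(1-p)}{p}\cdot\frac{pw'(p)}{w(p)} .$$

The second factor is the mean of a power series distribution with parameter $p$, so it is nondecreasing. The first has logarithmic derivative $p_i/(\tau p)-1/(1-\tau)$, which is nonnegative for $\tau\le p_i/2$.

If $R<\infty$, then $pw'(p)$ is the covariance of $j$ and $b_j$ under weights proportional to $p^j$. So either $\eta\equiv0$, or the rational function $w'/w$ is positive on $[p_0,1]$. In the latter case $\partial_\tau\log\eta=1/\tau-O(1)$, and it suffices to reduce $\delta$. ■

Call an outcome *critical* if it has one of the following two forms.

- *Interior:* $p<\rho$, and $\tau_i>0$ and $\alpha_i(t_i)=\Gamma(\tau_i,p)$ for all $i$.
- *Boundary:* $p=\rho<1$, $w(\rho)<\infty$, and $\alpha_i(t_i)\ge\Gamma(\tau_i,\rho)$ whenever $\tau_i>0$.

Here $\Gamma(\tau,\rho)$ is the limit as $p\uparrow\rho$. It equals $\psi$ if $w'(\rho)=\infty$.

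For fixed $p$, the interior equation has a unique root $\tau_i(p)\in(0,1)$, since its left side decreases from 1 to 0 and its right side increases from 0. So *interior outcomes of identical stations are homogeneous*.

At an interior outcome, the station $j$ with the smallest access probability has $nx_j\le e^L-1$ by (2). Then (6) gives

$$\alpha_j\big((e^L-1)w\big)\le\frac{e^L-1}{n}\Big(\frac1a+E\Big). \tag{7}$$

*Proposition 2.2:* Fix a backoff rule.

a) Every non-null NE is critical.

b) A critical outcome exists for every $n$.

c) As $n\to\infty$, $p\to\rho$ and $\max_i\tau_i\to0$, uniformly over critical outcomes. For large $n$, every critical outcome is a non-null NE.

*Proof:* a) At a non-null NE we have $p<1$ and $w<\infty$. If $p<\rho$, a silent station would gain by transmitting a little, so (5) vanishes for every $i$. If $p=\rho$, an active station violating the boundary inequality would gain by slightly reducing $\tau_i$.

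b) The roots $\tau_i(p)$ are continuous on $[0,\rho)$. Let $\pi(p)=1-\prod_i(1-\tau_i(p))$. A fixed point of $\pi$ gives an interior outcome. If there is none, then $\pi(p)>p$ throughout, since $\pi(0)>0$. Take a sequence $p\uparrow\rho$ along which $\tau_i(p)\to\bar\tau_i$ for all $i$. By (6),

$$\min\{\tau_i,\psi_0\}\le\alpha_i(nx_iw). \tag{8}$$

So $\bar\tau_i<1$, and $\bar\tau_i=0$ if $w(p)\to\infty$. Since $1-\prod_i(1-\bar\tau_i)\ge\rho$, it follows that $\rho<1$ and $w(\rho)<\infty$. Each positive $\bar\tau_i$ satisfies $\alpha_i=\Gamma(\bar\tau_i,\rho)$. Scale the $\bar\tau_i$ down by a common factor until $p=\rho$. This does not decrease $\alpha_i$ or increase $\Gamma$, so it gives a boundary outcome.

c) On a compact subset of $[0,\rho)$, the left side of (7) is bounded below and the right side is $O(1/n)$. Hence $p\to\rho$. Inequality (8) holds for every active station at every critical outcome, and it gives $\max_i\tau_i\to0$. Thus $p_i\ge p-\tau_i\ge\rho/2$ for large $n$. By Proposition 2.1, each active station maximizes its payoff over the range $p\le\rho$, and its payoff is zero beyond that range. A silent station at a boundary outcome gets zero whatever it does. ■

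### D. Social utility

The *welfare* is $\mathcal J=\sum_iJ_i$. Let $\mathcal J_n^*$ be its supremum when a planner chooses all the $\tau_i$ and $\tau_{AP}$. Then $\mathcal J_n^*\asymp1$. The upper bound follows from Remark 2.1, and the lower bound from $\tau_i=1/n$ and $\tau_{AP}=1/2$.

Let $\mathcal J_n^-$ and $\mathcal J_n^+$ be the infimum and supremum of the welfare over non-null NE. The *price of anarchy* is $\mathcal J_n^*/\mathcal J_n^-$. Our main result is the following.

*Proposition 2.3:* Every backoff rule falls into exactly one of three classes.

1. If $\rho=1$ or $B(\rho)=\infty$, then $\mathcal J_n^+\to0$.
2. If $\rho<1$ and $B'(\rho)<\infty$, then $\liminf\mathcal J_n^+>0$ but $\mathcal J_n^-\to0$.
3. If $\rho<1$, $B(\rho)<\infty$ and $B'(\rho)=\infty$, then $\liminf\mathcal J_n^->0$.

In particular, the price of anarchy stays bounded as $n\to\infty$ if and only if

$$\rho<1,\qquad\sum_jb_j\rho^j<\infty,\qquad\sum_jj\,b_j\rho^j=\infty .$$

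*Proof:* 1) Since $p\to\rho$, either $1-p\to0$ or $w\to\infty$. In both cases $D\to0$. By Remark 2.1, $\mathcal J\le\varepsilon+C_\varepsilon D$ for every $\varepsilon>0$.

2) Here $w(\rho)$ and $E(\rho)$ are finite. Let $\ell$ stations play the common $\tau$ that gives $p=\rho$, and let the others be silent. By (2) and (6), the active stations have

$$t\asymp n/\ell,\qquad\Gamma(\tau,\rho)\le C/\ell. \tag{9}$$

For fixed $\varepsilon\in(0,1]$ and $\ell=\lceil\varepsilon n\rceil$, this outcome is critical for large $n$, and hence a NE. For $\varepsilon=1$ its welfare is bounded below. In general its welfare is at most $2\varepsilon\max_i\varphi_i(C/\varepsilon)$ for large $n$. This bound tends to 0 with $\varepsilon$, because $\varphi_i(t)/t\to0$.

3) We first show that the ratios $t_i$ are uniformly bounded. At a boundary outcome, every active station has $\alpha_i(t_i)\ge\psi\ge\psi_0$, so $t_i\le C$. At an interior outcome, $L$ and $w$ are bounded, so (7) gives $E\ge cn$ for large $n$. A station with $\tau_i\ge1/n$ then has $\eta\ge c$. By (6), $\alpha_i(t_i)$ is bounded below, so $t_i\le C$. A station with $\tau_i<1/n$ has $t_i\le2w(\rho)$.

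Now let $\bar t$ be any upper bound on the $t_i$. Since $\varphi_i(t)/t$ decreases, (2) and (4) give

$$\mathcal J=\frac Dn\sum_i\varphi_i(t_i)\ \ge\ D\,w\,p\,\min_i\frac{\varphi_i(\bar t)}{\bar t}. \tag{10}$$

Finally, $D\ge(1-\rho)/(1+w(\rho))$, $w\ge w(0)$ and $p\to\rho$. ■

In class 1, the AP becomes sensitive to a single station only when the downlink has already starved. In class 2, the downlink is protected, but a vanishing fraction of the stations can occupy the whole uplink. The infinite slope in class 3 makes any station with a very large share prefer to give some of it back.

For CES stations we can give the rates.

*Proposition 2.4:* Let all stations have the utility (1).

a) Suppose that $R<\infty$ or that the windows are capped, as in standard DCF. At every non-null NE, both the welfare and the total throughput are

$$\exp\Big(-(1+o(1))\,\big(k/w(1)\big)^{r/(1+r)}\,n^{1/(1+r)}\Big).$$

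b) Suppose that $R=\infty$, $\rho<1$ and $b_j\asymp\rho^{-j}(j+1)^{-\gamma}$. Then the equilibrium welfare has the following orders.

| Exponent | $\mathcal J_n^+$ | $\mathcal J_n^-$ |
|---|---|---|
| $\gamma<1$ | $n^{-(1-\gamma)/(1+r(1-\gamma))}$ | $n^{-(1-\gamma)/(1+r(1-\gamma))}$ |
| $\gamma=1$ | $1/\log n$ | $1/\log n$ |
| $1<\gamma\le2$ | $1$ | $1$ |
| $\gamma>2$ | $1$ | $n^{-1/(1+r)}$ |

*Proof:* a) The NE are interior and homogeneous, with $p\to1$ and $\tau\to0$. The function $w$ is continuously differentiable on $[0,1]$, so $E\to0$, $A\to1$ and $\Gamma\sim\tau$. Hence $\alpha(t)\to0$, and the equilibrium equation reads $\big(k/(n\tau w(1))\big)^r\sim\tau$. This determines $L\sim n\tau$. The welfare $D\varphi(t)$ and the total throughput $D(1+t)$ equal $e^{-L}$ up to factors polynomial in $n$.

b) Let $\gamma\le1$ and $\varepsilon=\rho-p$. The NE are homogeneous, with $\tau\asymp1/n$, $t\asymp w\to\infty$ and $\mathcal J\asymp1/w$. Since $\alpha(t)\to0$, (6) forces $\eta\to0$. The equilibrium equation becomes $w^{-r}\asymp(1+E)/n$.

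For $\gamma<1$, summing the series gives $w\asymp\varepsilon^{\gamma-1}$ and $E\asymp1/\varepsilon$. So $\varepsilon\asymp n^{-1/(1+r(1-\gamma))}$. For $\gamma=1$, it gives $w\asymp\log(1/\varepsilon)$ and $E\asymp1/(\varepsilon\log(1/\varepsilon))$. So $\log(1/\varepsilon)\sim\log n$.

The entries equal to 1 follow from Proposition 2.3. For $\gamma>2$, (8) gives $t_i/n\le Ct_i^{-r}$ for every active station. So (10) applies with $\bar t=Cn^{1/(1+r)}$. Conversely, the outcome in (9) is critical for $\ell=\lceil Kn^{r/(1+r)}\rceil$ with $K$ large, and its welfare is at most $k\ell/n$. ■

*Remark 2.3:* With the utility $\min\{u_i,kd\}$, the NE of [2] has $x_i=k/(nw)$. So $L$ is bounded, and the welfare under standard DCF stays bounded below. By part a), the limits $r\to\infty$ and $n\to\infty$ do not commute. The thresholds $\gamma=1$ and $\gamma=2$ have the same analytic origin as those of the Poland–Scheraga model in statistical physics [11].

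## III. Mechanism design at the access point

### A. Tuning of the backoff sequence

Let all stations have the same smooth utility $U$, and define

$$V(L,y)=\frac{U(L,y)}{(1+y)e^L-1+a},\qquad L,y\ge0.$$

This function is continuous and vanishes on the axes. By Remark 2.1 it tends to 0 as $L\to\infty$, uniformly in $y$. For bounded $L$, it tends to 0 as $y\to\infty$, since $V\le\varphi(L/y)$. So it has a maximum $V^*$ at some point $(L^*,y^*)$ with positive coordinates.

Put $\rho=1-e^{-L^*}$ and $w^*=1/y^*$, and consider

$$w(p)=w^*\Big(1-\tfrac12\sqrt{1-p/\rho}\Big). \tag{11}$$

By the binomial series, its coefficients are positive. It is therefore a backoff rule, and $b_j\asymp\rho^{-j}(j+1)^{-3/2}$. The rule does not depend on $n$.

*Proposition 3.1:* Under rule (11), every non-null NE is homogeneous, and both $\mathcal J_n^-$ and $\mathcal J_n^*$ tend to $V^*$. Hence the price of anarchy tends to 1. The same holds for the social utility $\min_iJ_i$ used in [2].

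*Proof:* The condition $\partial_yV=0$ at $(L^*,y^*)$ reads $\alpha(L^*w^*)=\psi$, with $\psi$ evaluated at $p=\rho$. Since $w'(\rho)=\infty$, a boundary outcome would have $t_i\le L^*w^*$, that is, $x_i\le L^*/n$ for all $i$. Then $\sum_i\log(1+x_i)<L^*$, contradicting $p=\rho$.

So every non-null NE is interior and homogeneous. By Proposition 2.2, $nx_i\to L^*$ and $w\to w^*$. With $y=1/w$, (4) gives, for any outcome,

$$\mathcal J=\frac{\sum_iU(x_i,y/n)}{(1+y)e^L-1+a}. \tag{12}$$

Hence the equilibrium welfare tends to $V^*$.

It remains to bound (12) for a planner. Fix $\varepsilon>0$. At most $e^L/\varepsilon$ stations have $x_i>\varepsilon$, and $D\le e^{-L}$. By Remark 2.1, these stations contribute at most $\varepsilon+C_\varepsilon/(\varepsilon n)$.

Let $\Lambda$ be the sum of the remaining $x_i$. Then $L\ge\Lambda/(1+\varepsilon)$. By concavity, homogeneity and monotonicity, the corresponding terms of the numerator sum to at most

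$$U(\Lambda,y)\le(1+\varepsilon)\,U\big(\Lambda/(1+\varepsilon),y\big).$$

So these stations contribute at most $(1+\varepsilon)V^*$, and $\limsup\mathcal J_n^*\le V^*$.

The last claim follows because $n\min_iJ_i\le\mathcal J$, with equality at homogeneous outcomes. ■

### B. Memory of the access point

Rules in class 3 have infinitely many stages. We now show that unbounded memory is necessary, even for an AP that knows $n$ and the utility.

An *$M$-state AP* transmits with an arbitrary probability $\beta_h$ when it is in state $h\in\{1,\dots,M\}$. The distribution of its next state may depend on its current state, on its own action, and on whether some station transmitted in the slot. We assume that the resulting chain is irreducible for $0<p<1$. Formulas (4) and (5) hold with $w=1/\tau_{AP}-1$, although $w$ need not be monotone.

A backoff rule with $M$ stages has the same $w$ as such an AP, with $\beta_j=1/b_j$. The tuned access probability of [2, Sec. III-A] is the case $M=1$.

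*Proposition 3.2:* Let all stations have the utility (1). For every $n\ge2$, every $M$-state AP and every NE,

$$\mathcal J\le C\,(M/n)^{1/r},$$

where $C$ depends only on $k$ and $r$.

*Proof:* We use the Markov chain tree theorem [12]. For a finite irreducible chain, the stationary probability of $h$ is proportional to the sum, over the spanning trees directed towards $h$, of the products of their $M-1$ transition probabilities.

Each transition probability is a nonnegative combination of $p$ and $1-p$. Thus $w$ is a ratio of two polynomials in $z=p/(1-p)$, each of degree at most $M-1$ and with nonnegative coefficients. If either polynomial vanishes identically, all utilities are zero. Otherwise

$$|pE|=\Big|\frac{d\log w}{d\log z}\Big|\le M-1 .$$

Consider a non-null NE. All the $\tau_i$ lie in $(0,1)$, so (5) vanishes. Let $j$ be the station with the smallest access probability. Using $A\le1/p$, $\tau_j\le L/n$ and $L/p\le1+L$, we get

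$$\alpha(t_j)=\tau_j\big(A+(\psi-\alpha(t_j))E\big)\le\frac{\tau_jM}{p}\le\zeta:=\frac{(1+L)M}{n}.$$

Next, $nx_j\le n(e^{L/n}-1)\le2(e^{L/2}-1)$. Also $wD\le1/(e^L-1)$, by (4) and $g\ge p$. Multiplying these bounds gives $t_jD\le2e^{-L/2}$.

We have $\mathcal J\le kD$. If $\zeta\le1/2$, then $(k/t_j)^r=\alpha/(1-\alpha)\le2\zeta$, so $kD\le2e^{-L/2}(2\zeta)^{1/r}$. If $\zeta>1/2$, then $kD\le ke^{-L}(2\zeta)^{1/r}$. In both cases the claim follows, because $e^{-L/2}(1+L)^{1/r}$ is bounded. ■

## IV. A counter-based MAC scheme: implementation and evaluation

The bound of Proposition 3.2 can be attained without exponentially long windows. Fix a threshold $\bar p\in(0,1)$, a probability $\beta\in(0,1)$ and an integer $m\ge1$. The AP keeps a counter in $\{0,\dots,2m-1\}$ and acts as follows.

- After a slot in which some station transmitted, it increments the counter with probability $1-\bar p$.
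- After any other slot, it decrements the counter with probability $\bar p$.
- It transmits with probability $\beta$ while the counter is below $m$, and is silent otherwise.

Moves outside the range are ignored. The AP detects station activity by carrier sensing when it is silent, and by a missing acknowledgment when it transmits.

The stationary law of the counter is proportional to $\lambda^h$, where

$$\lambda=\frac{p(1-\bar p)}{(1-p)\bar p}.$$

Hence $\tau_{AP}=\beta/(1+\lambda^m)$. With $w_0=(1-\beta)/\beta$,

$$w=w_0+(1+w_0)\lambda^m,\qquad E=\frac mp\Big(1-\frac{w_0}{w}\Big). \tag{13}$$

This $w$ is a power series in $p$ with nonnegative coefficients and radius 1, so section II-C applies. For identical stations, critical outcomes exist and are interior and homogeneous. They satisfy $\tau\ge p/n$, so

$$t\ge pw,\qquad\eta\ge\frac mn\Big(1-\frac{w_0}{w}\Big),\qquad p_i\ge\frac p2. \tag{14}$$

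If $p$ and $w_0$ are bounded below, Proposition 2.1 shows that these outcomes are NE for large $n$, uniformly in $m$.

### A. Performance with limited memory

*Proposition 4.1:* Let all stations have the utility (1), and fix $\bar p$. There are $K$, $c$ and $n_0$ with the following property. For $n\ge n_0$, $1\le m\le n$ and $w_0=K(n/m)^{1/r}$, a non-null NE exists, and every non-null NE has $\mathcal J\ge c(m/n)^{1/r}$.

Consequently, for large $n$ and uniformly in $M\ge2$, the best value of $\mathcal J_n^-$ over APs with at most $M$ states is of order $\min\{1,M/n\}^{1/r}$.

*Proof:* Take $K\ge1$, so that $\psi_0\ge a/2$. Consider a critical outcome.

If $p\ge\bar p$, then $w\ge2w_0$. By (14) and (6), $\Gamma\ge am/(6n)$. On the other hand, $\alpha(t)\le(k/t)^r\le(k/(\bar pK))^r\,m/n$. For large $K$ this is a contradiction, so $p<\bar p$.

Therefore $w\le3w_0$ and $E\le2m\lambda/p\le2m/\bar p$. The left side of (7) is at least $cw_0^{-r}\asymp m/n$, and its right side is at most $Cpm/n$. Hence $p\ge p_0$ for a constant $p_0>0$, and the outcome is a NE for large $n$. Since $t\ge p_0$, we obtain

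$$\mathcal J=D\varphi(t)\ge\frac{(1-\bar p)\varphi(p_0)}{4w_0}.$$

For the last claim, take $m=\min\{\lfloor M/2\rfloor,n\}$, and use Proposition 3.2 together with $\mathcal J_n^*\asymp1$. ■

### B. Performance with unknown utility

Let $L_0\in(0,1]$ solve $(1-L_0)e^{L_0}=1-a$. This load maximizes $L/(e^L-1+a)$, and the maximum is $e^{-L_0}$. That value is the classical saturation capacity of many cooperating identical stations [10]. The same load is the target of the Idle Sense protocol for obedient stations [13].

For a smooth utility, let $t^\circ$ be the *preferred ratio*, which maximizes $\varphi(t)/(1+t)$. It is the unique root of $\alpha(t)=t/(1+t)$.

*Proposition 4.2:* Fix $\beta\in(0,1)$, set $\bar p=1-e^{-L_0}$, and put $t_0=L_0w_0$. Let all stations have the same smooth utility, and let $n\to\infty$ and $m/n\to\infty$. Then non-null NE eventually exist, and all are homogeneous. Uniformly over them,

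$$D+\sum_iu_i\to e^{-L_0},\qquad t\to\max\{t^\circ,t_0\}.$$

Moreover, $\liminf\mathcal J_n^-/\mathcal J_n^*\ge e^{-L_0}/(1+t_0)$. The factor $1+t_0$ can be omitted if $t^\circ\ge t_0$.

*Proof:* Consider any sequence of critical outcomes. If $p\le\bar p-\varepsilon$ along a subsequence, then $w$ and $E\le Cm\lambda^{m-1}$ are bounded, which contradicts (7). So $\liminf p\ge\bar p$, and the outcomes are eventually NE.

If $w\to\infty$ along a subsequence, then (14) gives $\alpha(t)\to0$ and $\eta\to\infty$, which contradicts (6). So $w$ is bounded. Since $m\to\infty$, (13) then gives $p\to\bar p$. It follows that $\tau\to0$ and $nx_i\to L_0$. By the definition of $L_0$, also $g\to L_0$.

Pass to a subsequence with $w\to w_\infty$. Then $t\to t_\infty=L_0w_\infty$, and

$$\psi\to\frac{t_\infty}{1+t_\infty},\qquad D\to\frac{e^{-L_0}}{1+t_\infty}.$$

If $w_\infty>w_0$, then $\eta\to\infty$ by (14), so $\Gamma-\psi\to0$ and $t_\infty=t^\circ>t_0$. If $w_\infty=w_0$, then $\alpha(t)=\Gamma\le\max\{\tau A,\psi\}$ gives $t_\infty=t_0\ge t^\circ$. This proves both limits, since the total throughput is $D(1+t)$.

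The welfare tends to $e^{-L_0}\varphi(t_\infty)/(1+t_\infty)$. By concavity and homogeneity, any outcome has

$$\mathcal J\le U\Big(\sum_iu_i,D\Big)\le\frac{\varphi(t^\circ)}{1+t^\circ}.$$

The last claims follow because $\varphi$ is increasing. ■

Thus the AP fixes the load, and the stations select the uplink/downlink split that they prefer. For 802.11b with $\sigma=20\,\mu s$ and $T=1667\,\mu s$, as in [2], we have $e^{-L_0}\approx0.863$. With $\beta=0.99$, the limiting welfare exceeds 86% of the optimum for every common smooth utility. The rate of convergence may depend on that utility.

## V. Conclusions

An interest in downloading does not by itself protect a large WiFi cell from selfish stations. Once the utility is smooth, protection depends on the tail of the AP's backoff sequence, and we have characterized the nondecreasing sequences that keep the price of anarchy bounded. For identical stations, a tuned sequence is asymptotically optimal. For identical CES stations, a constant fraction of the optimum requires a number of AP states linear in $n$, and a counter attains this order.

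These results concern long-run average payoffs and constant access probabilities, and null equilibria remain, as in [2]. We have not addressed delay, which is heavy-tailed under the rules of class 3. Convergence of strategy updates, and stations that react to the channel history, are also left open.
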